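# Projected Stochastic Approximation with Heavy-Tailed Markovian Noise: Memory Determines the Moment Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms are often run on time series with heavy tails. Haque and Maguluri [1] showed that projected Stochastic Approximation (SA) with Markovian noise has mean square error $O(1/k)$ when the coefficients bounding the update and its Poisson solution have bounded second moments. For the least mean squares (LMS) algorithm with regressors $\phi_{k+1}=M\phi_k+w_k$, this asks for four moments of $w_k$. We determine how far these conditions can be weakened. For every stable matrix $M$, the number of moments needed is exactly $8m/(2m+1)$, where $m$ is the least integer with $M^m=0$. It is $8/3$ for independent regressors, and it is $4$ as soon as $M$ has a nonzero eigenvalue.

The upper bound comes from a theorem for nonlinear SA that accounts for how long the noise remembers a large shock. Together with lower bounds for LMS, it gives three further results. (i) We find the exact convergence exponent below the threshold for every $M$. (ii) For nilpotent or scalar $M$, we find the rate up to constants, and a necessary and sufficient tail condition for the rate $1/k$. (iii) The second-moment condition of [1] is optimal for Markovian noise, although $4/3$ moments of the multiplicative coefficient suffice for i.i.d. noise.

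## 1 Introduction

Stochastic approximation [2] underlies many algorithms for regression, adaptive filtering and reinforcement learning. Their data are usually dependent and often unbounded. Unbounded noise is particularly harmful when it multiplies the current error, because consecutive large samples then compound. Without projection, the mean square error can diverge even though the iterates converge almost surely [7].

Haque and Maguluri [1] showed that projection onto a ball restores the rate $O(1/k)$ under second-moment conditions. Their theorem transfers a Lyapunov analysis from i.i.d. noise to Markovian noise. Applied to regression with autoregressive data, it replaces earlier Gaussian or bounded-support assumptions by a finite fourth moment.

The regression problem is already well posed with two moments. We therefore ask whether the other two are needed, and whether dependence is the reason. Our contributions are as follows.

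**Error Bounds that Depend on the Memory of the Noise:** We prove the following result for nonlinear SA (Theorem 3.1).

> **Informal Theorem.** Let $t_k$ be the size of a single shock whose after-effects can amplify an error of order $k^{-1/2}$ to order one. Then the mean square error of projected SA is at most of order $1/k+k\,\mathbb P(\text{shock}>t_k)$.

**Exact Moment Thresholds for LMS:** We prove lower bounds for every stable autoregressive matrix (Theorem 4.3). The table summarizes the outcome. Its last column is for rotation-invariant innovations with $\mathbb P(\|w_0\|>t)\asymp t^{-q}$, where $q$ lies strictly between $2$ and the threshold.

| Matrix $M$ | Moments needed for $O(1/k)$ | Mean square error below the threshold |
|---|---|---|
| $M=0$ | $8/3$ | $\Theta(k^{1-3q/4})$ |
| $M^m=0\ne M^{m-1}$ | $8m/(2m+1)$ | $\Theta(k^{1-q/2-q/(4m)})$ |
| some eigenvalue is nonzero | $4$ | $k^{1-q/2}e^{-\Theta(\sqrt{\log k})}$ |

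**A Limit on Transfer from i.i.d. to Markovian Noise:** If the second moments in [1] are replaced by $p$-th moments, with $1<p<2$, the optimal convergence exponent is $p-1$ (Theorem 3.2). We also exhibit an SA whose error is $O(1/k)$ on i.i.d. samples and $k^{-1/3-o(1)}$ on an autoregressive chain with the same stationary law. The autoregressive coefficient can be arbitrarily small.

**Methodological Contribution:** For the upper bound, we use a Poisson-corrected Lyapunov function only while the noise is small relative to the inverse step size. We control the remaining times through a fractional moment of the error. For the lower bound, we show that one shock drives the iterate to the boundary of the ball, and that the resulting error persists. A determinant estimate handles all non-nilpotent matrices at once.

## 2 Related Work

**Finite-Time Bounds with Markovian Noise:** Bounded noise is treated in [5] and many later papers. For unbounded noise, [6] and [7] obtain moment bounds without projection, under drift conditions of Donsker–Varadhan type. The closest work to ours is [1], whose projected iteration and Lyapunov conditions we adopt. The concentration bounds of [8] allow heavy-tailed additive noise, with a finite Markov chain and bounded multiplicative noise.

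**Heavy-Tailed Stochastic Approximation:** Stochastic gradients with $p<2$ moments are studied in [9, 10, 11, 12]. In the strongly convex or strongly monotone case, [10, 12] bound the $p$-th moment of the error by $O(k^{1-p})$. For independent regressors with $8/3$ moments, such a bound gives mean square error $O(k^{-1/3})$ on a ball, whereas we obtain $O(1/k)$. Heavy-tailed Markovian gradients are handled by clipping in [13]. Fractional moments of the error are used in [9, 10]. The use of a bounded domain to lower the exponent of the second-order term, which we need in Appendix D, appears in [11].

**Regression with Dependent Data:** Autoregressive regressors with Gaussian or bounded innovations are studied in [14] and [15], respectively, and with four moments in [1]. Gaussian limits for unprojected LMS in the absence of stationary moments are obtained in [16]. To our knowledge, neither the thresholds above nor the rates below them were known.

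**Poisson Equation and Large Deviations:** Correcting a Lyapunov function by a Poisson solution is classical [3, 4]. So is the principle that a rare event for a heavy-tailed linear process is caused by one large innovation [17]. One-jump tail asymptotics for stochastic gradient descent with infinite-variance gradients appear in [18]. In our lower bounds the gradient at the solution has finite variance, and the large innovation acts by multiplying the error.

## 3 Problem Setting and Main Result

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. Positive constants $c,C$ may change from line to line. They may depend on the problem and the algorithm, but never on time indices. We write $a_k\asymp b_k$ for $a_k=\Theta(b_k)$. A positive measurable function $f$ is *regularly varying with index $a$* if $f(st)/f(t)\to s^a$ as $t\to\infty$, for each $s>0$.

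Let $\mathcal X\subset\mathbb R^d$ be a closed ball of diameter $D$ containing the target $x^*$, and let $\Pi_{\mathcal X}$ be the Euclidean projection. Starting from $x_0\in\mathcal X$, consider

$$x_{k+1}=\Pi_{\mathcal X}\big(x_k+\alpha_k(F(x_k,Y_k)+\xi_k)\big).\tag{1}$$

The Markov chain is $Y_{k+1}=\Upsilon(Y_k,w_k)$, with $Y_0$ fixed. The martingale noise is $\xi_k=\Xi(x_k,Y_k,v_k)$. Here $\{w_k\}$ and $\{v_k\}$ are independent i.i.d. sequences. A function $N\ge1$ measures the size of the state, and $N_k=N(Y_k)$.

**Assumption 3.1.** For all $x\in\mathcal X$ and all $y$, we have $\mathbb E\,\Xi(x,y,v_0)=0$ and

$$\|F(x,y)\|+\big(\mathbb E\|\Xi(x,y,v_0)\|^2\big)^{1/2}\le C\big(N(y)^2\|x-x^*\|+N(y)\big).$$

**Assumption 3.2.** There is a function $\Phi$ with Lipschitz gradient such that, for all $x\in\mathbb R^d$,

$$c\|x\|^2\le\Phi(x)\le C\|x\|^2,\qquad \Phi(\Pi_{\mathcal X}(x)-x^*)\le\Phi(x-x^*).$$

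**Assumption 3.3.** There are $\eta>0$ and a function $h$ with $h(x^*,\cdot)=0$ such that, for all $x,x'\in\mathcal X$ and all $y$,

$$\langle\nabla\Phi(x-x^*),F(x,y)\rangle+\mathbb E\,h(x,\Upsilon(y,w_0))-h(x,y)\le-\eta\,\Phi(x-x^*),$$

$$|h(x,y)-h(x',y)|\le C\Big(N(y)^2\big(\|x-x^*\|+\|x'-x^*\|\big)+N(y)\Big)\|x-x'\|.$$

*Remark.* Assumption 3.3 combines the drift condition and the Poisson equation of [1], which we recall in Section 3.2. If those hold with $A_2\le CN^2$ and $B_2\le CN$, one can take $h(x,y)=\langle\nabla\Phi(x-x^*),V_x(y)\rangle$.

The next assumption describes how the chain forgets a large value.

**Assumption 3.4.** There are $\rho\in(0,1)$, numbers $0\le\gamma_i\le\rho^i$ with $\gamma_0=1$, and shock sizes $\zeta_k=\zeta(w_k)\ge0$ such that, for all $k,i\ge0$,

$$N_{k+i}\le\gamma_iN_k+\sum_{l=k}^{k+i-1}\zeta_l .$$

**Assumption 3.5.** The step sizes are $\alpha_k=\alpha/(k+K)$, with $K>0$ and $\alpha>1/\eta$.

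### 3.1 Error Bound in Terms of the Memory

Define the *memory* $m$ and the critical exponent $q_m$ by

$$m=\#\{i\ge0:\gamma_i>0\},\qquad q_m=\frac{8m}{2m+1},\qquad q_\infty=4 .$$

Define the critical shock size $t_k$ by

$$G(t_k/\sqrt k)=k^{1/4},\qquad\text{where } G(t)=\prod_{i\ge0}(1+\gamma_it).$$

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold. Suppose that $\mathbb P(\zeta_0>t)\le H(t)$ for all large $t$, where $H$ is regularly varying with index $-q<-2$. Then*

$$\mathbb E\|x_k-x^*\|^2=O\Big(\frac1k+kH(t_k)\Big).\tag{2}$$

*Moreover:*

*(a) If $m<\infty$, then $t_k\asymp k^{1/2+1/(4m)}=k^{2/q_m}$.*

*(b) If $\gamma_i=\rho^i$ for all $i$, then $t_k\asymp\sqrt k\,\exp\sqrt{\tfrac12\log(1/\rho)\log k}$.*

*(c) For every $m\le\infty$, if $\mathbb E\zeta_0^{q_m}<\infty$, then $\mathbb E\|x_k-x^*\|^2=O(1/k)$.*

The proof is in Appendix A.

*Remark.* The following heuristic explains (2). At time $k$ the error is typically of order $k^{-1/2}$. A shock of size $t\gg\sqrt k$ multiplies it by about $t^2/k$ in each of $m$ steps. It therefore reaches order one when $(t^2/k)^m\approx\sqrt k$. Larger shocks do no further harm, because of the projection. An error of order one then persists for order $k$ steps.

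### 3.2 Optimality of the Second-Moment Condition

We now use the setting of [1] with a general moment exponent. Let $\xi_k=0$, and let $\{Y_k\}$ be any Markov chain with unique stationary law $\mu$. Put $\bar F(x)=\mathbb E_\mu F(x,Y)$.

We say that **condition $\mathrm{HM}(p)$** holds if Assumptions 3.2 and 3.5 hold and there are functions $V_x$ and $A_1,A_2,B_1,B_2\ge0$ such that, for $x,x'\in\mathcal X$,

$$\langle\nabla\Phi(x-x^*),\bar F(x)\rangle\le-\eta\Phi(x-x^*),\qquad V_x(y)=F(x,y)-\bar F(x)+\mathbb E[V_x(Y_1)\mid Y_0=y],$$

$$\|F(x,y)\|\le A_1(y)\|x-x^*\|+B_1(y),\quad \|V_x(y)-V_{x'}(y)\|\le A_2(y)\|x-x'\|,\quad\|V_{x^*}(y)\|\le B_2(y),$$

$$\sup_k\mathbb E\big[(A_1+A_2+B_1+B_2)(Y_k)^p\big]<\infty .$$

The theorem in [1, Section 3.1] gives the rate $O(1/k)$ for $p=2$.

**Theorem 3.2.** *Let $1<p<2$.*

*(a) Under $\mathrm{HM}(p)$, we have $\mathbb E\|x_k-x^*\|^2=O(k^{1-p})$.*

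*(b) There is a scalar linear SA satisfying $\mathrm{HM}(p)$, in which $B_1$ and $B_2$ even have bounded second moments, such that $\mathbb E|x_k-x^*|^2=k^{1-p-o(1)}$. This holds for all step sizes in Assumption 3.5 and every ball with $x^*$ in its interior.*

*(c) Suppose that the $Y_k$ are i.i.d. Then the rate $O(1/k)$ holds with the moment condition replaced by $\mathbb EA_1(Y_0)^{4/3}<\infty$ and $\mathbb EB_1(Y_0)^2<\infty$. The exponent $4/3$ cannot be lowered.*

The proof is in Appendix D.

*Remark.* The example in (b) is scalar LMS with any autoregressive coefficient $0<|M|<1$. For $p=4/3$ its error is $k^{-1/3-o(1)}$. By (c), the same algorithm has error $O(1/k)$ on independent samples from the same stationary law.

## 4 Generalized Linear Model with Heavy-Tailed Markovian Data

As in [1, Section 5], the data and the LMS algorithm are

$$z_k=g(\phi_k^Tx^*)+v_k,\qquad\phi_{k+1}=M\phi_k+w_k,$$

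$$x_{k+1}=\Pi_{\mathcal X}\big(x_k+\alpha_k\phi_k(z_k-g(\phi_k^Tx_k))\big),\qquad \alpha_k=\frac{\alpha}{k+K}.\tag{3}$$

**Assumption 4.1.**

(a) The link $g$ is Lipschitz, and $(g(s)-g(s'))(s-s')\ge\mu_g(s-s')^2$ for some $\mu_g>0$.

(b) The matrix $M$ has spectral radius $r(M)<1$, and $\phi_0$ is fixed.

(c) The sequences $\{v_k\}$ and $\{w_k\}$ are independent, i.i.d., centered and square integrable. The covariance $\Sigma_w$ of $w_0$ is nonsingular.

Let $\Sigma_\phi=\sum_{l\ge0}M^l\Sigma_w(M^l)^T$. Let $m$ be the least integer with $M^m=0$, with $m=\infty$ if there is none. Fix $\rho\in(0,1)$ such that $\sup_i\rho^{-i}\|M^i\|<\infty$. When $d=1$ and $M\neq0$, take $\rho=|M|$.

### 4.1 Properties of the LMS Algorithm

**Proposition 4.1.** *Under Assumption 4.1, iteration (3) satisfies Assumptions 3.1–3.4 with*

$$\Phi(x)=\tfrac12\|x\|^2,\qquad\eta=2\mu_g\lambda_{\min}(\Sigma_\phi),\qquad\gamma_i=\rho^i\mathbf 1\{i<m\},\qquad\zeta_k\le1+C\|w_k\|.$$

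All results of this section are proved in Appendix C.

### 4.2 Upper and Lower Bounds for the LMS Algorithm

If $m<\infty$, set $t_k^{\rm up}=t_k^{\rm low}=k^{2/q_m}$. If $m=\infty$, set

$$t_k^{\rm up}=\sqrt k\,\exp\sqrt{\tfrac12\log(1/\rho)\log k},\qquad t_k^{\rm low}=\sqrt k\,\exp\sqrt{\tfrac d2\log(1/r(M))\log k}.$$

The two sequences also coincide when $d=1$. Theorem 3.1 and Proposition 4.1 give the upper bound directly.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\alpha>1/\eta$. Suppose that $\mathbb P(\|w_0\|>t)\le H(t)$ for large $t$, with $H$ regularly varying of index less than $-2$. Then*

$$\mathbb E\|x_k-x^*\|^2=O\Big(\frac1k+kH(t_k^{\rm up})\Big).$$

*In particular, the error is $O(1/k)$ if $\mathbb E\|w_0\|^{q_m}<\infty$.*

The lower bound already holds for linear regression with Gaussian observation noise.

**Assumption 4.2.** The link $g$ is the identity, $v_0\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $x^*$ lies in the interior of $\mathcal X$. If $d\ge2$, the law of $w_0$ is rotation invariant.

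**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $\alpha,K>0$ be arbitrary. There are $c,B>0$ such that, for all large $k$,*

$$\mathbb E\|x_k-x^*\|^2\ge c\Big(\frac1k+k\,\mathbb P\big(\|w_0\|>Bt_k^{\rm low}\big)\Big).$$

**Corollary 4.4.** *Let Assumptions 4.1 and 4.2 hold, and let $\alpha>1/\eta$. When $d=1$ and $M\ne0$, put $\lambda=\log(1/|M|)$.*

*(a) If $\mathbb P(\|w_0\|>t)\asymp t^{-q}$ with $2<q<q_m$, then*

$$\mathbb E\|x_k-x^*\|^2=\begin{cases}\Theta\big(k^{1-2q/q_m}\big)&\text{if }m<\infty,\\[2pt] k^{1-q/2}\exp\big(-\Theta(\sqrt{\log k})\big)&\text{if }m=\infty,\\[2pt] \Theta\Big(k^{1-q/2}\exp\big(-q\sqrt{\tfrac12\lambda\log k}\,\big)\Big)&\text{if }d=1,\ M\ne0.\end{cases}$$

*(b) For every $M$, the smallest $q$ for which $\mathbb E\|w_0\|^q<\infty$ guarantees error $O(1/k)$ is $q_m$.*

*(c) If $m<\infty$, the error is $O(1/k)$ if and only if $\mathbb P(\|w_0\|>t)=O(t^{-q_m})$. If $d=1$ and $M\ne0$, it is $O(1/k)$ if and only if*

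$$\mathbb P(|w_0|>t)=O\big(t^{-4}e^{4\sqrt{\lambda\log t}}\big).$$

*Remark.* The exponent four in [1] can thus be lowered exactly when $M$ is nilpotent. In dimension one, part (c) covers every centered innovation law with finite positive variance.

## 5 Conclusion

The moments that projected SA needs for the rate $1/k$ depend on how long its noise remembers a shock. For LMS, the threshold rises through $8/3,\ 16/5,\ 24/7,\dots$ to $4$. The limiting case shows that both the second-moment condition in the general theorem of [1] and the fourth-moment condition in its regression application are optimal.

Our lower bounds concern iteration (3), and say nothing against clipped or normalized updates. We have not tracked constants. For non-nilpotent $M$ in dimension $d\ge2$, the coefficient of $\sqrt{\log k}$ in Corollary 4.4(a) remains open.

## Appendix A. Proof of the Main Theorem 3.1

**Facts on regular variation.** We use the following from [19, Section 1.5]. Let $f$ be regularly varying with index $a$. Then $f(t)=t^{a+o(1)}$, and $f(s)\asymp f(t)$ whenever $s\asymp t\to\infty$. If $a>-1$, Karamata's theorem gives $\int_{t_0}^tf\sim tf(t)/(a+1)$ for large fixed $t_0$, and likewise for sums. Unrolling a recursion therefore gives, for $c>0$ and $a>-c$,

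$$u_{k+1}\le(1-c/k)u_k+f(k)/k\ \text{ for large }k\quad\Longrightarrow\quad u_k\le Cf(k)\ \text{ for large }k.\tag{4}$$

**Notation.** Let $\mathcal F_k$ be generated by $\{w_i,v_i:i<k\}$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put

$$e_k=x_k-x^*,\qquad\Phi_k=\Phi(e_k),\qquad h_k=h(x_k,Y_k),\qquad X_k=1+k\|e_k\|^2 .$$

The projection ensures that $X_k\le Ck$ for $k\ge1$. Assumption 3.4 gives $N_{k+1}\le\rho N_k+\zeta_k$. By convexity, with $b=\mathbb E\zeta_0^2/(1-\rho)$,

$$\mathbb E_kN_{k+1}^2\le\rho N_k^2+b,\qquad\text{so}\qquad\sup_k\mathbb EN_k^2<\infty.\tag{5}$$

The first lemma gives a negative drift while the noise is moderate.

**Lemma A.1.** *There are $\epsilon>0$ and adapted random variables $Z_k$ with the following properties for large $k$. Let $\mathcal C_k=\{\alpha_kN_k^2\le\epsilon\}$. Then $Z_k=0$ off $\mathcal C_k$. On $\mathcal C_k$ we have $cX_k\le Z_k\le CX_k$ and, for $\theta\in(0,1]$,*

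$$\mathbb E_kZ_{k+1}^\theta\le(1-c\theta/k)Z_k^\theta+CN_k^2/k.$$

Set $\delta=\frac12(1-\rho)\sqrt{\epsilon/\alpha}$ and $k_-=k-\lceil\log^2k\rceil$. Define

$$\mathcal S_j=\{\zeta_j>\delta\sqrt j\},\qquad\mathcal Q_k=\bigcap_{j=k_-}^{k-1}\mathcal S_j^c,\qquad\mathcal R_k=\mathcal Q_k\cap\mathcal C_k,\qquad\mathcal B_k=\mathcal Q_k\setminus\mathcal C_k .$$

Thus $\mathcal S_j$ means a large shock at time $j$, and $\mathcal Q_k$ means no recent large shock. Let $\omega_k(\theta)=\mathbb E[Z_k^\theta;\mathcal R_k]$. The second lemma bounds the effect of a large shock.

**Lemma A.2.** *(a) $\mathbb P(\mathcal B_k)=O(k^{-2})$.*

*(b) Let $\theta\in(0,1]$ satisfy $4m\theta>q$. For large $j$ and $j<k\le j+2\log^2j$,*

$$\mathbb E[X_k^\theta;\mathcal S_j]\le Cj^\theta\big(H(t_j)\,\omega_j(\theta)+j^{-2}\big).$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.1.* **The critical size.** If $m<\infty$, then $G$ is a polynomial of degree $m$, which gives (a). For (b), put $\lambda=\log(1/\rho)$. As $y\to\infty$,

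$$\log G(e^y)=\sum_{i\ge0}(y-i\lambda)_++O(1)=\frac{y^2}{2\lambda}+O(y).$$

Equating this to $\frac14\log k$ gives $y=\sqrt{\frac12\lambda\log k}+O(1)$, which is (b). In all cases $t_k^{q_m}\ge ck^2$ for large $k$. So (c) follows from (2) with $H(t)=Ct^{-q_m}$.

For any memory profile,

$$\frac{d\log G(t)}{d\log t}=\sum_i\frac{\gamma_it}{1+\gamma_it}\uparrow m\qquad(t\to\infty).$$

Hence $t_k$ is regularly varying with index $\frac12+\frac1{4m}$, where $1/\infty=0$. Consequently $H(t_k)$ is regularly varying with index $-\frac q2-\frac q{4m}$.

**A bounded fractional moment.** If $q\ge4m$, replace $H$ by $t^{-3m}$. This is still a tail bound for large $t$, and it makes the right side of (2) equal to $O(1/k)$. We may therefore assume $q<4m$. Choose $\theta<1$ with

$$\frac q{4m}<\theta<\frac q{4m}+\frac q2-1 .$$

Then Lemma A.2(b) applies, and $k^\theta H(t_k)=o(1/k)$.

Since $(k+1)_-\le k_-+1$, we have

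$$\mathcal R_{k+1}\subset\mathcal R_k\cup\mathcal B_k\cup\mathcal S_{k_-}.\tag{6}$$

Apply Lemma A.1 and (5) on the first event, Lemma A.2(a) and $Z_{k+1}\le Ck$ on the second, and Lemma A.2(b) on the third. This gives

$$\omega_{k+1}(\theta)\le(1-c/k)\,\omega_k(\theta)+C/k+o(1/k)\,\omega_{k_-}(\theta).$$

Eventually the coefficient $o(1/k)$ is at most $c/(2k)$. From then on, any bound of at least $2C/c$ on all earlier terms also bounds the next term. Thus $\omega_k(\theta)$ is bounded.

**The second moment.** Let $f(k)=1+k^2H(t_k)$, which is regularly varying with nonnegative index. Since $X_k\le(Ck)^{1-\theta}X_k^\theta$, Lemma A.2(b) now gives

$$\mathbb E[X_k;\mathcal S_j]\le Cf(k)/k\qquad(j<k\le j+2\log^2j).$$

Using (6) again, with Lemma A.1 at exponent one,

$$\omega_{k+1}(1)\le(1-c/k)\,\omega_k(1)+Cf(k)/k.$$

By (4), $\omega_k(1)\le Cf(k)$. Finally,

$$\mathbb EX_k\le C\omega_k(1)+Ck\,\mathbb P(\mathcal B_k)+\sum_{j=k_-}^{k-1}\mathbb E[X_k;\mathcal S_j]\le Cf(k).$$

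Dividing by $k$ proves (2). ∎

## Appendix B. Proof of the Lemmas Used in Theorem 3.1

### B.1 Proof of Lemma A.1

For $\beta,\epsilon\in(0,1]$ to be chosen, let

$$U_k=(1+\beta\alpha_kN_k^2)\Phi_k+\alpha_kh_k+\alpha_k .$$

Until $\beta$ and $\epsilon$ are fixed, constants do not depend on them. The assumptions give $\|\nabla\Phi(x)\|\le C\|x\|$ and

$$|h_k|\le C(N_k^2\|e_k\|^2+N_k\|e_k\|)\le C(N_k^2\Phi_k+1).\tag{7}$$

Work on $\mathcal C_k$, and abbreviate $a=\alpha_k$, $N=N_k$ and $W=\epsilon\Phi_k+a$. Since $aN^2\le\epsilon$,

$$aN^2\|e_k\|^2\le CW,\qquad aN\|e_k\|\le\sqrt{\epsilon a}\,\|e_k\|\le CW,$$

$$|U_k-\Phi_k-a|\le C\sqrt\epsilon\,(\Phi_k+a).\tag{8}$$

Let $\Delta=a\|F(x_k,Y_k)+\xi_k\|$, so that $\|x_{k+1}-x_k\|\le\Delta$. By Assumption 3.1,

$$\mathbb E_k\Delta^2\le CaN^2W,\qquad\|e_k\|\,\mathbb E_k\Delta\le CW,\qquad N\,\mathbb E_k\Delta\le CN^2W.$$

Assumption 3.2 then gives

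$$\mathbb E_k\Phi_{k+1}\le\Phi_k+a\langle\nabla\Phi(e_k),F(x_k,Y_k)\rangle+CaN^2W\le\Phi_k+CW.\tag{9}$$

Given $\mathcal F_k$, the pair $(x_{k+1},\Delta)$ is independent of $w_k$. Using (5) and Assumption 3.3, we obtain

$$\mathbb E_k[N_{k+1}^2\Phi_{k+1}]\le(\rho N^2+b)\Phi_k+CN^2W,\tag{10}$$

$$\mathbb E_k|h_{k+1}-h(x_k,Y_{k+1})|\le C\,\mathbb E_k\big[\big(N_{k+1}^2(2\|e_k\|+\Delta)+N_{k+1}\big)\Delta\big]\le CN^2W.\tag{11}$$

Because $\mathcal X$ is bounded, we also have

$$(a-\alpha_{k+1})\,\mathbb E_k|h_{k+1}|\le Ca^2N^2\le CaN^2W.\tag{12}$$

Off $\mathcal C_{k+1}$, the variable $U_{k+1}$ may be negative, so we bound that part separately. There $N_{k+1}^2>\epsilon/a\ge N^2$, and hence $\zeta_k\ge(1-\rho)N_{k+1}$. By (7),

$$-U_{k+1}\le a|h_{k+1}|\le Ca\,\zeta_k^2(\Phi_{k+1}+a/\epsilon).$$

Conditional independence and (9) give

$$-\mathbb E_k[U_{k+1};\mathcal C_{k+1}^c]\le\frac{CaW}{\epsilon}\,\mathbb E\big[\zeta_0^2;\ \zeta_0^2\ge(1-\rho)^2\epsilon/a\big]\le aW,\tag{13}$$

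once $k$ exceeds a threshold depending on $\epsilon$.

Combining (9)–(13) with the drift inequality in Assumption 3.3 yields

$$\mathbb E_k[U_{k+1};\mathcal C_{k+1}]\le U_k-(\eta-\beta b)a\Phi_k-\big(\beta(1-\rho)-C\epsilon\big)aN^2\Phi_k+Ca^2N^2 .$$

Fix $\eta'\in(1/\alpha,\eta)$, and choose $\beta$ with $\eta-\beta b>\eta'$. Then choose $\epsilon$ so small that

$$C\epsilon\le\beta(1-\rho),\qquad C\sqrt\epsilon\le\tfrac12,\qquad\eta'(1+C\sqrt\epsilon)\le\eta-\beta b.$$

By (8),

$$\mathbb E_k[U_{k+1};\mathcal C_{k+1}]\le(1-\eta'a)U_k+Ca^2N^2.$$

Set $Z_k=\mathbf 1_{\mathcal C_k}U_k/\alpha_k$. By (8), on $\mathcal C_k$ we have $Z_k\ge\frac12$ and $cX_k\le Z_k\le CX_k$. Since $\alpha_k/\alpha_{k+1}=1+1/(k+K)$ and $\eta'\alpha>1$, the claim for $\theta=1$ follows. For $\theta<1$, use the concavity bound

$$Z_{k+1}^\theta\le Z_k^\theta+\theta Z_k^{\theta-1}(Z_{k+1}-Z_k).\qquad∎$$

### B.2 Proof of Lemma A.2

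(a) On $\mathcal Q_k$, iterating $N_{i+1}\le\rho N_i+\zeta_i$ gives

$$N_k\le\rho^{k-k_-}N_{k_-}+\tfrac12\sqrt{\epsilon/\alpha_k}.$$

By (5) and Markov's inequality, $\mathbb P(\mathcal B_k)\le C\rho^{2\log^2k}=O(k^{-2})$.

(b) Let $\mathcal D=\{\zeta_i\le\sqrt j/\log^4j\text{ for all }j<i<k\}$. Since $q>2$, union bounds and part (a) show that each of $\mathcal S_j$, $\mathcal D^c$ and $\mathcal R_j^c$ has probability $O(1/j)$. The event $\mathcal S_j$ is independent of $\mathcal R_j\cap\mathcal D$. Therefore

$$\mathbb E[X_k^\theta;\mathcal S_j\setminus(\mathcal R_j\cap\mathcal D)]\le Cj^{\theta-2}.$$

It remains to consider $\mathcal E=\mathcal S_j\cap\mathcal R_j\cap\mathcal D$. Let $\mathcal G$ be generated by $\mathcal F_j$ and the whole sequence $\{w_i\}$, so that $\mathcal E\in\mathcal G$. Put $r_i=j^{-1/2}+\mathbb E[\|e_i\|^2\mid\mathcal G]^{1/2}$. For $j\le i<k$, nonexpansiveness of the projection, Assumption 3.1 and Minkowski's inequality give

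$$r_{i+1}\le r_i+\frac Cj(N_i^2r_i+N_i)\le\big(1+CN_i/\sqrt j\big)^2r_i .$$

On $\mathcal E$ we have $N_j\le C\sqrt j$ and $N_{j+1}\le C\zeta_j$. Assumption 3.4 then gives

$$N_{j+1+i}\le C\gamma_i\zeta_j+2\sqrt j/\log^2j\qquad(0\le i<k-j).$$

Using $1+s+t\le(1+s)(1+t)$ and $k-j\le2\log^2j$, we get

$$\prod_{i=j}^{k-1}\big(1+CN_i/\sqrt j\big)\le C\,G(C\zeta_j/\sqrt j).$$

Since also $X_k\le Cj$ and $X_j\ge1$, on $\mathcal E$ we have

$$\mathbb E[X_k\mid\mathcal G]\le CX_j\min\{j,\ G(C\zeta_j/\sqrt j)^4\}.\tag{14}$$

Choose a finite integer $m'\le m$ with $\chi:=4m'\theta>q$. For $\delta\le t\le\tau$, every factor of $G(t)/G(\tau)$ is at most one, and $m'$ of them are at most $Ct/\tau$. Take $\tau=t_j/\sqrt j$, for which $G(\tau)^4=j$. Then the minimum in (14) is at most $Cj\min\{1,\zeta_j/t_j\}^{4m'}$.

By Jensen's inequality and the independence of $\zeta_j$ from $\mathcal F_j$,

$$\mathbb E[X_k^\theta;\mathcal E]\le Cj^\theta\,\omega_j(\theta)\ \mathbb E\min\{1,\zeta_0/t_j\}^{\chi}.$$

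The last expectation equals $\chi t_j^{-\chi}\int_0^{t_j}s^{\chi-1}\mathbb P(\zeta_0>s)\,ds$. Since $\chi>q$, Karamata's theorem bounds it by $CH(t_j)$. ∎

## Appendix C. Proof of Technical Results in Section 4

### C.1 Proof of Proposition 4.1

Take $Y_k=\phi_k$, $\xi_k=\phi_kv_k$ and $F(x,\phi)=\phi\,(g(\phi^Tx^*)-g(\phi^Tx))$.

The norm $\|\phi\|_*=\sup_{i\ge0}\rho^{-i}\|M^i\phi\|$ satisfies $\|M^i\phi\|_*\le\gamma_i\|\phi\|_*$. With $N(\phi)=1+\|\phi\|_*$ and $\zeta(w)=1+\|w\|_*$, Assumption 3.4 follows by unrolling the autoregression. Assumption 3.1 holds because $g$ is Lipschitz. Assumption 3.2 holds because the projection is nonexpansive.

For $e=x-x^*$, let

$$h(x,\phi)=-\mu_g\sum_{l\ge0}(e^TM^l\phi)^2 .$$

This is a quadratic form in $e$ of norm at most $C\|\phi\|^2$, so it satisfies the required Lipschitz bound. Moreover,

$$\mathbb E\,h(x,M\phi+w_0)-h(x,\phi)=\mu_g(e^T\phi)^2-\mu_g\,e^T\Sigma_\phi e.$$

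Adding $\langle e,F(x,\phi)\rangle\le-\mu_g(e^T\phi)^2$ proves Assumption 3.3. ∎

### C.2 Lemmas for the Lower Bound

Fix a large $k$, and put

$$n=\lfloor k/4\rfloor,\qquad\mathcal I=\{n,\dots,k-1\},\qquad\mathcal J=\{2n,\dots,3n-1\}.$$

On $\mathcal I$ we have $\alpha_i\asymp1/k$. Let $r_0>0$ be the distance from $x^*$ to the boundary of $\mathcal X$, and let $T_i=I-\alpha_i\phi_i\phi_i^T$. Define the unprojected error by

$$\tilde e_n=e_n,\qquad\tilde e_{i+1}=T_i\tilde e_i+\alpha_iv_i\phi_i .$$

Let $\mathcal P$ be the event that the projection moves the point at some step $i\in\mathcal I$. Off $\mathcal P$, we have $e_i=\tilde e_i$ for $n\le i\le k$.

In this appendix, $\mathcal G$ is generated by all the $w_i$ and by $v_0,\dots,v_{n-1}$. Given $\mathcal G$, the vector $\tilde e_i$ is Gaussian. Its covariance satisfies

$$\Sigma_n=0,\qquad\Sigma_{i+1}=T_i\Sigma_iT_i+\sigma^2\alpha_i^2\phi_i\phi_i^T.\tag{15}$$

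Bounding the Gaussian density along a top eigenvector of $\Sigma_i$ gives

$$\mathbb P\big(\|\tilde e_i\|\le\tfrac14\|\Sigma_i\|^{1/2}\mid\mathcal G\big)\le\tfrac14\qquad\text{when }\Sigma_i\ne0.\tag{16}$$

The first lemma shows that the error caused by a visit to the boundary persists. Define

$$b_i=\alpha_i\|\phi_i\|^2,\qquad\kappa_i=\min\{1,|1-b_i|\},\qquad\kappa=\prod_{i\in\mathcal I}\kappa_i,\qquad\nu=\sigma^2\sum_{i\in\mathcal I}\alpha_i^2\|\phi_i\|^2 .$$

**Lemma C.1.** *On $\{\kappa>0\}$,*

$$\mathbb P\big(\mathcal P,\ \|e_k\|<\kappa r_0/2\mid\mathcal G\big)\le16\nu/(\kappa r_0)^2 .$$

*Proof.* We have $\|T_iz\|\ge\kappa_i\|z\|$ for all $z$. Let $u_i$ be the direction of $T_ie_i$, or a fixed unit vector if $T_ie_i=0$. If the projection acts at step $i$, then $\|e_{i+1}\|\ge r_0$. Otherwise,

$$\|e_{i+1}\|\ge\kappa_i\|e_i\|+\alpha_iv_i\langle u_i,\phi_i\rangle .$$

Put $\pi_i=\prod_{l=i}^{k-1}\kappa_l\in[\kappa,1]$ and $R_t=\sum_{i=n}^{t-1}\pi_{i+1}\alpha_iv_i\langle u_i,\phi_i\rangle$. Given $\mathcal G$, the process $R_t$ is a martingale with final variance at most $\nu$.

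If the last projection occurs at step $t-1$, then

$$\|e_k\|\ge\pi_tr_0+R_k-R_t\ge\kappa r_0-2\max_{n\le s\le k}|R_s|.$$

Doob's maximal inequality completes the proof. ∎

We next describe typical behavior of the data apart from one innovation. For $2n\le j<k$, let $\phi_i^j$ be the regressors obtained by replacing $w_j$ with zero. Thus

$$\phi_i=\phi_i^j\quad(i\le j),\qquad\phi_{j+1+l}=\phi_{j+1+l}^j+M^lw_j\quad(l\ge0).$$

For $\varepsilon\in(0,\frac14]$, let $\mathcal A_j$ be the event that:

1. $\|w_i\|\le\sqrt k$ for all $i\in\mathcal I\setminus\{j\}$;
2. $\sqrt{\alpha_i}\,\|\phi_i^j\|\le\varepsilon$ for all $i\in\mathcal I$;
3. $\sum_{i\in\mathcal I}\alpha_i\|\phi_i^j\|^2\le C_0$;
4. $\sum_{i=n}^{2n-1}\alpha_i\phi_i\phi_i^T\succeq c_0I$.

This event is independent of $w_j$.

**Lemma C.2.** *There are $c_0,C_0>0$, independent of $\varepsilon$, such that $\mathbb P(\mathcal A_j)\ge\frac12$ for all large $k$ and all $2n\le j<k$. On $\mathcal A_j$, we have $\Sigma_{j+1}\succeq(c/k)I$.*

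*Proof.* Finite variance implies that $k^{-1/2}\max_{i<k}\|w_i\|\to0$ in probability. Since $\sum_l\|M^l\|<\infty$, conditions 1 and 2 hold with probability tending to one, uniformly in $j$.

The second moments of $\phi_i^j$ are uniformly bounded. By Markov's inequality, condition 3 holds with probability at least $\frac34$ when $C_0$ is large.

The regressors approach their stationary ergodic version geometrically fast. Hence $n^{-1}\sum_{i=n}^{2n-1}\phi_i\phi_i^T\to\Sigma_\phi$ almost surely. For small $c_0$, condition 4 therefore holds with probability tending to one.

For the covariance, fix a unit vector $u$. Put $u_{j+1}=u$ and $u_i=T_iu_{i+1}$ for $n\le i\le j$. Let

$$Q=\sum_{i=n}^j\alpha_i(\phi_i^Tu_{i+1})^2 .$$

By (15), $u^T\Sigma_{j+1}u\ge\sigma^2\alpha_kQ$. By Cauchy–Schwarz and condition 3, $\|u_i-u\|^2\le C_0Q$ for each $i$. Condition 4 then gives

$$c_0\le\sum_{i=n}^j\alpha_i(\phi_i^Tu)^2\le2Q+2C_0^2Q,$$

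so $Q\ge c$. ∎

A step with $b_i$ close to one could erase the error. The next lemma shows that, whatever the shock, at least half of its possible arrival times avoid this. For $w\in\mathbb R^d$, let $\mathcal J(w)$ be the set of $j\in\mathcal J$ such that

$$\big|\sqrt{\alpha_{j+1+l}}\,\|M^lw\|-1\big|\ge2\varepsilon\qquad\text{for all }l\ge0\text{ with }j+1+l<k.\tag{17}$$

**Lemma C.3.** *There are $\varepsilon,\kappa_0>0$ such that, for large $k$, we have $|\mathcal J(w)|\ge n/2$ for every $w$, and $\kappa\ge\kappa_0$ on $\mathcal A_j\cap\{j\in\mathcal J(w_j)\}$.*

*Proof.* For any $R>0$, summing from the first $l$ with $\|M^lw\|\le R$ gives

$$\sum_{l:\ \|M^lw\|\le R}\|M^lw\|^2\le R^2\sum_{l\ge0}\|M^l\|^2 .\tag{18}$$

A violation of (17) requires $c\sqrt k\le\|M^lw\|\le C\sqrt k$, with constants independent of $\varepsilon\le\frac14$. By (18), at most $C$ values of $l$ qualify. For each of them, a violation means

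$$\frac{\alpha\|M^lw\|^2}{(1+2\varepsilon)^2}<j+1+l+K<\frac{\alpha\|M^lw\|^2}{(1-2\varepsilon)^2}.$$

So at most $C(\varepsilon k+1)$ values of $j$ are excluded. Fixing a small $\varepsilon$ proves the first claim.

On the stated event, condition 2 and (17) give $|\sqrt{b_i}-1|\ge\varepsilon$, and hence $|b_i-1|\ge\varepsilon$, for all $i\in\mathcal I$. Thus $\kappa_i\ge e^{-Cb_i}$ when $b_i<2$, while $\kappa_i=1$ when $b_i\ge2$.

If $b_{j+1+l}<2$, then $\|M^lw_j\|\le C\sqrt k$. Condition 3 and (18) therefore give $\sum_{i\in\mathcal I:\,b_i<2}b_i\le C$, which proves the second claim. ∎

The last lemma shows that a shock of critical size amplifies some direction by a factor of order $\sqrt k$.

**Lemma C.4.** *There is a nonempty, open, symmetric subset $\mathcal U$ of the unit sphere with the following property. For each $\Lambda>0$, there are $B\ge1$ and integers $J=O(\sqrt{\log k})$ such that, for large $k$ and all $j\in\mathcal J$,*

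$$\|T_{j+J}\cdots T_{j+1}\|\ge\Lambda\sqrt k\qquad\text{on }\ \mathcal A_j\cap\big\{\|w_j\|>Bt_k^{\rm low},\ w_j/\|w_j\|\in\mathcal U\big\}.$$

*Proof.* **Nilpotent $M$.** Take $J=m$. For a unit vector $u$, put $u_l=M^lu$ and

$$P(u)=(u_{m-1}u_{m-1}^T)\cdots(u_0u_0^T)=\Big(\prod_{l=0}^{m-2}\langle u_{l+1},u_l\rangle\Big)u_{m-1}u_0^T .$$

For $l\le m-2$, the polynomial $\langle M^{l+1}u,M^lu\rangle$ is not identically zero. Otherwise the restriction of $M$ to the invariant subspace $\operatorname{range}(M^l)$ would be skew-symmetric and nilpotent. It would then vanish, giving $M^{l+1}=0$.

Hence $P$ is not identically zero, and we take $\mathcal U=\{u:\|P(u)\|>c\}$ for a small $c$. With $u=w_j/\|w_j\|$, condition 2 gives

$$T_{j+1+l}=-\alpha_{j+1+l}\|w_j\|^2\Big(u_lu_l^T+O\big(\sqrt k/\|w_j\|\big)\Big),\qquad0\le l<m.$$

The error term tends to zero uniformly. The product therefore has norm at least $c(\|w_j\|^2/k)^m\ge cB^{2m}\sqrt k$. Take $B$ large.

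**Non-nilpotent $M$.** Put $\lambda=\log(1/r(M))$. Let $\psi$ be a complex unit left eigenvector for an eigenvalue of modulus $r(M)$. Take $\mathcal U=\{u:|\psi^*u|>c\}$ for a small $c$. Then

$$\|M^lw_j\|\ge|\psi^*M^lw_j|\ge ce^{-l\lambda}\|w_j\|.$$

Let $y=\sqrt{\frac d2\lambda\log k}$ and $J=\lfloor y/\lambda\rfloor+1$. For large $B$ and $0\le l<J$,

$$\sqrt{b_{j+1+l}}\ge cBe^{y-l\lambda}-\varepsilon\ge2e^{y-l\lambda}.$$

Since $\det T_i=1-b_i$, we get $|\det T_{j+1+l}|\ge3e^{2(y-l\lambda)}$. Comparison with an integral gives

$$\sum_{l<J}2(y-l\lambda)\ge y^2/\lambda=\tfrac d2\log k.$$

Every $d\times d$ matrix has norm at least $|\det|^{1/d}$. The product therefore has norm at least $3^{J/d}\sqrt k$, and $J\to\infty$. ∎

### C.3 Proof of Theorem 4.3

**The term $1/k$.** On $\mathcal A_{k-1}$ we have $\phi_i=\phi_i^{k-1}$ for all $i\in\mathcal I$. Conditions 2 and 3 give $\kappa\ge e^{-2C_0}$ and $\nu\le C/k$. By Lemma C.2 and (16), $\|\tilde e_k\|\ge c/\sqrt k$ with conditional probability at least $\frac34$.

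Off $\mathcal P$, we have $e_k=\tilde e_k$. On $\mathcal P$, Lemma C.1 gives $\|e_k\|\ge c$, outside an event of conditional probability $O(1/k)$. Hence

$$\mathbb E\|e_k\|^2\ge c/k.\tag{19}$$

**The shock term.** Fix $\varepsilon$ and $\kappa_0$ as in Lemma C.3. Let $\Lambda$ be large and $\varepsilon_1$ small, as specified below, and take $B$ and $J$ from Lemma C.4. Define

$$\mathcal W=\{w:\ Bt_k^{\rm low}<\|w\|\le\varepsilon_1k,\ \ w/\|w\|\in\mathcal U\},$$

$$\mathcal E_j=\mathcal A_j\cap\{w_j\in\mathcal W,\ j\in\mathcal J(w_j)\},\qquad j\in\mathcal J.$$

These events belong to $\mathcal G$, and they are disjoint by condition 1. By independence and Lemmas C.2 and C.3,

$$\sum_{j\in\mathcal J}\mathbb P(\mathcal E_j)\ge\frac12\mathbb E\big[|\mathcal J(w_0)|;\,w_0\in\mathcal W\big]\ge\frac n4\mathbb P(w_0\in\mathcal W)\ge ck\,\mathbb P\big(Bt_k^{\rm low}<\|w_0\|\le\varepsilon_1k\big).$$

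The last step uses rotation invariance if $d\ge2$, and $\mathcal U=\{-1,1\}$ if $d=1$.

Work on $\mathcal E_j$, and put $\Gamma=T_{j+J}\cdots T_{j+1}$. For large $k$ we have $j+J+1\le k$. By (15) and Lemma C.2,

$$\Sigma_{j+J+1}\succeq\Gamma\Sigma_{j+1}\Gamma^T\succeq(c/k)\Gamma\Gamma^T.$$

Lemma C.4 gives $\|\Sigma_{j+J+1}\|\ge c\Lambda^2$, and we choose $\Lambda$ so that $c\Lambda^2\ge16D^2$. By (16), $\|\tilde e_{j+J+1}\|>D$ with conditional probability at least $\frac34$. This is impossible off $\mathcal P$, so $\mathbb P(\mathcal P\mid\mathcal G)\ge\frac34$.

On $\mathcal E_j$ we also have $\kappa\ge\kappa_0$ and

$$\nu\le C/k+C\|w_j\|^2/k^2\le C/k+C\varepsilon_1^2 .$$

Choose $\varepsilon_1$ so that the bound in Lemma C.1 is at most $\frac14$ for large $k$. Then $\|e_k\|\ge\kappa_0r_0/2$ with conditional probability at least $\frac12$.

Finite variance gives $k\,\mathbb P(\|w_0\|>\varepsilon_1k)=o(1/k)$. Summing over $j$, we obtain

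$$\mathbb E\|e_k\|^2\ge ck\,\mathbb P(\|w_0\|>Bt_k^{\rm low})-o(1/k).$$

Averaging this with (19) proves the theorem. ∎

### C.4 Proof of Corollary 4.4

Part (a) follows by substitution in Theorems 4.2 and 4.3.

For (b), the exponent $q_m$ suffices by Theorem 4.2. Given $q<q_m$, take a rotation-invariant law with a Pareto tail of index strictly between $\max\{q,2\}$ and $q_m$. Its $q$-th moment is finite, and by (a) the error is not $O(1/k)$.

For (c), write $s_k=t_k^{\rm up}=t_k^{\rm low}$, and let $H_0$ be the stated tail bound. In both cases $H_0$ is regularly varying and $H_0(s_k)\asymp k^{-2}$. In the scalar case this follows from

$$\sqrt{\lambda\log s_k}=\sqrt{\tfrac12\lambda\log k}+O(1).$$

Sufficiency is now Theorem 4.2. Conversely, if the error is $O(1/k)$, Theorem 4.3 gives $\mathbb P(\|w_0\|>Bs_k)=O(k^{-2})$. For $Bs_k\le t<Bs_{k+1}$, it follows that $\mathbb P(\|w_0\|>t)\le Ck^{-2}\le CH_0(t)$. ∎

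## Appendix D. Proof of Theorem 3.2

Write $F_k=F(x_k,Y_k)$ and $\Psi(t)=\min\{t,t^2\}$. Then

$$\Phi_{k+1}\le\Phi_k+\alpha_k\langle\nabla\Phi(e_k),F_k\rangle+C\Psi(\alpha_k\|F_k\|).\tag{20}$$

For $\alpha_k\|F_k\|\le1$, this follows from Assumption 3.2. Otherwise it follows from the boundedness of $\Phi$ and $\nabla\Phi$ on $\mathcal X-x^*$. We also have $\Psi(t)\le t^r$ for $r\in[1,2]$, and $\Psi(s+t)\le4\Psi(s)+4\Psi(t)$.

**(a)** Put $h(x,y)=\langle\nabla\Phi(x-x^*),V_x(y)\rangle$ and $S_k=(A_1+A_2+B_1+B_2)(Y_k)$. On $\mathcal X$, the function $h(\cdot,Y_k)$ is bounded by $CS_k$ and is $CS_k$-Lipschitz. Also,

$$\|x_{k+1}-x_k\|\le\min\{D,C\alpha_kS_k\}\le C(\alpha_kS_k)^{p-1}.$$

Hölder's inequality bounds $\mathbb E[S_{k+1}S_k^{p-1}]$ uniformly in $k$. Hence $\mathbb E|h_{k+1}-h(x_k,Y_{k+1})|\le C\alpha_k^{p-1}$. The Poisson equation and the drift condition now give

$$\mathbb E\langle\nabla\Phi(e_k),F_k\rangle\le-\eta\,\mathbb E\Phi_k+\mathbb Eh_k-\mathbb Eh_{k+1}+C\alpha_k^{p-1}.$$

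By (20) and the boundedness of $\mathbb E|h_k|$, the sequence $u_k=\mathbb E[\Phi_k+\alpha_kh_k]$ satisfies

$$u_{k+1}\le(1-\eta\alpha_k)u_k+C\alpha_k^p .$$

By (4), $u_k\le Ck^{1-p}$, which proves (a).

**(b)** Take scalar LMS under Assumptions 4.1 and 4.2, with $0<|M|<1$. Let $w_0$ be symmetric, with

$$\mathbb P(|w_0|>t)=t^{-2p}(\log t)^{-2}\qquad\text{for large }t.$$

Then $\mathbb E|w_0|^{2p}<\infty$, and Minkowski's inequality gives $\sup_k\mathbb E|\phi_k|^{2p}<\infty$.

Regard $Y_k=(\phi_k,v_k)$ as the chain. With $e=x-x^*$ and $y=(\phi,v)$,

$$F(x,y)=-\phi^2e+\phi v,\qquad\bar F(x)=-\Sigma_\phi e,\qquad V_x(y)=-\frac{\phi^2-\Sigma_\phi}{1-M^2}\,e+\phi v .$$

The Poisson equation holds because $\mathbb E[\phi_1^2-\Sigma_\phi\mid\phi_0]=M^2(\phi_0^2-\Sigma_\phi)$. Thus $\mathrm{HM}(p)$ holds with $\Phi(x)=x^2/2$, $\eta=2\Sigma_\phi$ and

$$A_1=\phi^2,\qquad A_2=\frac{\phi^2+\Sigma_\phi}{1-M^2},\qquad B_1=B_2=|\phi v|.$$

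The last two functions have bounded second moments. Theorem 4.3 gives the lower bound $k^{1-p-o(1)}$, and part (a) gives the upper bound.

**(c)** Now $Y_k$ is independent of $e_k$. By the properties of $\Psi$, Jensen's inequality and Young's inequality, for any $\varepsilon>0$,

$$\mathbb E\Psi(\alpha_k\|F_k\|)\le C\alpha_k^{4/3}(\mathbb E\Phi_k)^{2/3}+C\alpha_k^2\le\varepsilon\alpha_k\mathbb E\Phi_k+C_\varepsilon\alpha_k^2 .$$

For small $\varepsilon$, inequality (20) gives $\mathbb E\Phi_{k+1}\le(1-\eta'\alpha_k)\mathbb E\Phi_k+C\alpha_k^2$ with $\eta'\alpha>1$. By (4), $\mathbb E\Phi_k=O(1/k)$.

Finally, let $p'<4/3$. Use the example in (b) with $M=0$, with $\phi_0$ an independent copy of $w_0$, and with a Pareto tail of index $q\in(\max\{2,2p'\},8/3)$. The $Y_k$ are then i.i.d., with $\mathbb EA_1^{p'}<\infty$ and $\mathbb EB_1^2<\infty$. Since $M=0$, the proof of Theorem 4.3 does not depend on $\phi_0$. It gives error at least $ck^{1-3q/4}$, which is not $O(1/k)$. ∎
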